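# Exact Tracking of Aperiodic Sinusoids for GRU Systems: Minimal Regulator Order and Limits of Closed-Form Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offset-free control of Gated Recurrent Unit (GRU) models rests on integral action. This paper studies what must replace the integrator when the reference contains a sinusoid whose frequency is an irrational multiple of the sampling frequency. Consider single-input single-output, single-layer GRUs with $n\ge3$ units, and hence $3n^2+7n+1$ weights, and locally Lipschitz regulators that measure the output and the state of the reference generator. A regulator with fewer states than the network has weights achieves zero asymptotic error with bounded signals only for a null set of weights. For almost all nominal weights, exactly $3n^2+7n+1$ states suffice, locally and robustly, for small references around an exponentially stable equilibrium with no zeros on the unit circle. Moreover, for almost all weights, no controller with bounded signals that performs a bounded number of semialgebraic and elementary operations per sample achieves zero asymptotic error, even if it knows the weights and the state. If logarithms and inverse trigonometric functions are excluded, this last result holds for all weights and dimensions.

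**Keywords:** Recurrent Neural Networks, Offset-free Tracking, Internal Model Principle, Nonlinear Model Predictive Control

## 1. INTRODUCTION

Gated recurrent networks have become a standard model class for nonlinear identification, and a control theory has grown around them. Bonassi et al. (2021) add an integrator to a GRU model and combine an observer with Nonlinear Model Predictive Control (NMPC) to track constant references. Related work covers Long Short-Term Memory (LSTM) models with output constraints (Schimperna and Magni, 2023), small plant-model mismatch (Kuntz and Rawlings, 2024), and networks used as controllers (Pauli et al., 2021; Bonassi and Scattolini, 2022). For constant references the internal model is inexpensive: it is one integrator per output, however large the network is.

The strategy behind the first of these designs, due to Magni et al. (2001), was formulated for references generated by an exosystem. It is therefore natural to ask what the internal model of a GRU is when the reference oscillates. For linear plants it is an oscillator (Francis and Wonham, 1976). For nonlinear plants, the regulator must generate the steady-state input for every admissible value of the parameters (Byrnes et al., 1997). A linear internal model does so when this input is polynomial in the exosystem state (Huang, 2001). The more general continuous-time construction of Marconi et al. (2007) relies on a continuous map that is not given by a finite formula.

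On the negative side, Bin et al. (2023) exhibit plants for which no smooth finite-dimensional regulator is robust to arbitrary $\mathcal C^0$ perturbations. Their uncertainty is infinite-dimensional, so their result does not cover a known network or a network with uncertain weights.

This work treats both cases, for references that are finite sums of sinusoids and are not periodic. For single-input single-output (SISO) GRUs with at least three units, we prove the following.

1. A locally Lipschitz output-feedback regulator that tracks exactly, with bounded signals, on a set of weights of positive measure needs one state per weight (Theorem 1).
2. This order is attained locally, for almost all weights, under standard stability and non-resonance conditions and with the state of the reference generator measured (Theorem 2).
3. For almost all weights, no closed-form controller with bounded signals tracks exactly, whatever its order. For controllers without logarithms and inverse trigonometric functions, no restriction on weights or dimensions is needed (Theorem 3).

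The proofs rest on the theorem of Ax (1971) on exponentials, in the form given by Kirby (2010). We also borrow the minimization of a predimension from Zilber (2005), the use of towers of exponentials and logarithms described by Chow (1999), and a Wronskian argument for unit equations (Brownawell and Masser, 1986; Evertse and Zannier, 2008). The new step is to combine these tools with recurrence, which shows that exact tracking forces a transcendental equation to be solved at arbitrarily late sampling instants. No unproved conjecture is used.

### 1.1 Notation

The transpose of $v$ is $v'$, the Hadamard product is $\circ$, and $\sigma(t)=1/(1+e^{-t})$. Scalar functions act on vectors componentwise. When the time $k$ is clear we write $x$ for $x(k)$ and $x^+$ for $x(k+1)$. For a field $L\subset\mathbb C$ and a family $v$ of numbers, $L(v)$ is the field they generate, $\operatorname{td}(v/L)$ is its transcendence degree over $L$, and $L^*=L\setminus\{0\}$.

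## 2. MODEL

The plant is the single-layer GRU

$$
\Sigma:\ \begin{cases}
x^+=z\circ x+(1-z)\circ\rho\\
z=\sigma(W_zu+U_zx+b_z)\\
f=\sigma(W_fu+U_fx+b_f)\\
\rho=\tanh\big(W_ru+U_r(f\circ x)+b_r\big)\\
y=U_ox+b_o
\end{cases}\tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The state equation is abbreviated as $x^+=\varphi(x,u)$. The state is always bounded, since $\|x^+\|_\infty\le\max(1,\|x\|_\infty)$.

The vector $\theta$ collects all weights and biases. In the SISO case its dimension is
$$n_\theta=3n^2+7n+1 .$$
We call $\theta$ *generic* if its entries satisfy no nonzero polynomial equation with rational coefficients. Almost every $\theta$ is generic.

**Definition 1.** A *harmonic reference* is a real signal
$$
r(k)=\sum_{j=1}^{\nu}r_j\psi_j(k),\qquad \psi_j^+=\lambda_j\psi_j,\qquad\psi_j(0)=1,\tag{2}
$$
where the $\lambda_j$ are distinct, $|\lambda_j|=1$, and $r_j\in\mathbb C^p\setminus\{0\}$. It is *aperiodic* if some $\lambda_j$, say $\lambda_1$, is not a root of unity.

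For instance, $y^0+a\cos(\omega k)$ with $a\neq0$ is aperiodic when $\omega/2\pi$ is irrational. Holding a constant set-point against a sinusoidal output disturbance is a problem of the same kind.

The next assumption is used only for the positive results.

**Assumption 1.** We have $m=p$, and for the nominal weights $\theta^0$ the system has an equilibrium $(x^0,u^0,y^0)$ with linearization $(A_0,B_0,U_o)$ such that $A_0$ is Schur stable and
$$
\det\begin{bmatrix}\lambda I-A_0&-B_0\\U_o&0\end{bmatrix}\ne0\qquad\text{whenever }|\lambda|=1.\tag{3}
$$

This is an open condition on $\theta^0$. In the SISO case it holds at the origin, for example, when all entries of $W_r$ and $U_o$ equal one and the other weights vanish. It yields a standard stable inversion result, in the spirit of Devasia et al. (1996). All proofs are collected in the Appendix.

**Lemma 1.** Under Assumption 1 there is $\bar r>0$ with the following property. For $\theta$ near $\theta^0$ and every real sequence $r$ on $\mathbb Z$ with $\sup_k\|r(k)-y^0\|<\bar r$, system (1) has a unique solution $(x^*,u^*)$ on $\mathbb Z$ that stays close to $(x^0,u^0)$ and has output $r$. This solution depends smoothly on $(\theta,r)$ in the supremum norm and commutes with time shifts. The linearization of (1) along it is uniformly exponentially stable.

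## 3. CONTROL ARCHITECTURE DESIGN

We first determine how many states a robust regulator needs. We then ask whether a tracking controller, robust or not, can be written with finitely many elementary operations.

### 3.1 Regulators of minimal order

A *regulator of order $d$* is a system
$$
\zeta^+=\varphi_c(\zeta,y,\psi),\qquad u=\eta_c(\zeta,y,\psi),\qquad\zeta\in\mathbb R^d,\tag{4}
$$
with $\varphi_c$ and $\eta_c$ locally Lipschitz. Since $\psi$ is measured, the whole future of the reference is available. The class contains error feedback, as well as Lipschitz combinations of internal models, observers and NMPC laws.

**Definition 2.** An *exact trajectory* is a bounded sequence $(x(k),u(k),\psi(k))$, $k\ge0$, that satisfies (1), $\psi_j^+=\lambda_j\psi_j$, $|\psi_j|=1$ and $y(k)=\sum_jr_j\psi_j(k)$. The initial phases $\psi_j(0)$ are not prescribed.

The key fact is that such a trajectory reveals every weight. In classical identifiability results, such as Albertini and Sontag (1993), the responses to all inputs are available. Here there is a single input, dictated by the tracking requirement.

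**Proposition 1.** Let $\Sigma$ be SISO with $n\ge3$ and generic weights, and let $r$ be an aperiodic harmonic reference. Along every exact trajectory there are $k$ and $T$ such that the Jacobian of $(y(k),\dots,y(k+T))$ with respect to $(\theta,x(k))$, with the inputs held fixed, has full column rank.

**Theorem 1.** Let $m=p=1$ and $n\ge3$, and let $r$ be an aperiodic harmonic reference. Fix a regulator (4) of order $d<n_\theta$. Then the set of weights $\theta$ for which the closed loop has a bounded trajectory with $y(k)-r(k)\to0$ has Lebesgue measure zero.

The initial states of both plant and regulator may depend on $\theta$, and no stability is assumed.

To show that the bound is sharp, write the input of Lemma 1 as $u^*(k)=\pi(\theta,\psi(k))$. At $\theta=\theta^0$, let $A(k)$ and $B(k)$ be the Jacobians of $\varphi$ along $(x^*,u^*)$, and let $\Pi(k)$ be the unique bounded solution on $\mathbb Z$ of
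$$
\Pi^+=A\,\Pi+B\,\partial_\theta\pi .\tag{5}
$$
The vector $(U_o\Pi(k))'$ is a function $h(\psi(k))$ of the phases. We use the regulator
$$
\zeta^+=\zeta-\varepsilon\,h(\psi)\,(y-r),\qquad u=\pi(\zeta,\psi),\qquad\zeta\in\mathbb R^{n_\theta}.\tag{6}
$$
It is a slow adaptation law of classical type (Anderson et al., 1986). Such laws require persistence of excitation, which is usually assumed. Here it follows from Proposition 1.

**Theorem 2.** Let $m=p=1$ and $n\ge3$, and let $\theta^0$ be generic and satisfy Assumption 1. Let $r$ be an aperiodic harmonic reference with $\sup_k|r(k)-y^0|<\bar r$. For every sufficiently small $\varepsilon>0$, the regulator (6) gives bounded signals and $y(k)-r(k)\to0$ exponentially, for all $\theta$ in a neighborhood of $\theta^0$ and all $(x(0),\zeta(0))$ in a neighborhood of the nominal point $(x^*(0),\theta^0)$.

Under these hypotheses, the minimal order of a robust regulator is therefore exactly the number of weights.

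### 3.2 Closed-form controllers

The map $\pi$ in (6) is defined implicitly. We now show that this cannot be avoided.

**Definition 3.** A *program* is a finite list of assignments. Each one computes a real variable from the inputs and the earlier variables by means of

1. a semialgebraic function with closed graph and arbitrary real coefficients,
2. one of $\exp$, $\sin$, $\cos$, or
3. one of $\log$, $\arctan$.

A *closed-form controller* has a finite-dimensional state $\zeta$ and finitely many programs that compute $(\zeta^+,u)$ from $(\zeta,x,\psi)$. At each step one program is selected, by an arbitrary rule. The controller is *log-free* if item 3 is not used. A closed-loop trajectory is *bounded* if $\zeta$, $u$ and all variables computed by the programs are bounded.

Item 1 includes sums, products, reciprocals, roots, saturations and ReLU units. The selection rule accounts for branching and hybrid logic. Log-free controllers thus include linear and polynomial internal models, adaptive oscillators, GRU, LSTM and ReLU networks, explicit linear MPC, and any fixed number of gradient or Newton iterations on a quadratic-cost NMPC problem for (1). The coefficients may depend on the true weights.

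**Theorem 3.** Let $r$ be an aperiodic harmonic reference. Assume one of the following.

- **(a)** The controller is log-free. The dimensions and weights of $\Sigma$ are arbitrary.
- **(b)** The controller is closed-form, $\Sigma$ is SISO with $n\ge3$, no entry of $U_o$ vanishes, and the $3n$ entries of $W_z,W_f,W_r$ are linearly independent over $\mathbb Q$.

Then for every bounded closed-loop trajectory there are $\epsilon>0$ and $T$ such that
$$
\max_{k\le i\le k+T}\|y(i)-r(i)\|\ge\epsilon\qquad\text{for all }k\ge0.\tag{7}
$$

The conditions on the weights in (b) hold whenever $\theta$ is generic. By (7), the error does not vanish even on average.

**Corollary 1.** Let Assumption 1 hold, let $\theta=\theta^0$, and let $r$ be harmonic with $\sup_k\|r(k)-y^0\|<\bar r$. Some log-free controller admits a bounded closed-loop trajectory with $y(k)-r(k)\to0$ if and only if $r$ is periodic. If $\Sigma$ satisfies the conditions in Theorem 3(b), the same equivalence holds for closed-form controllers.

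**Remark 1.** Exactly solved NMPC escapes Theorem 3. Let Assumption 1 hold, let $U_oB_0$ be invertible, and let all roots of the determinant in (3) lie in the open unit disk. Minimize $\|U_o\varphi(x,u)+b_o-r(k+1)\|^2$ over $u$ near $u^0$. By the implicit function theorem the minimum is locally zero, and the closed-loop Jacobian $(I-B_0(U_oB_0)^{-1}U_o)A_0$ is Schur stable. Small references are then tracked exactly from states near $x^0$. Under the hypotheses of Theorem 3, no closed-form controller of the corresponding class matches this, even asymptotically.

## 4. ILLUSTRATIVE EXAMPLE

Bonassi et al. (2021) describe a pH neutralization process by a SISO GRU with $n=10$ units, so $n_\theta=371$. Their architecture uses one integrator.

Suppose that the plant belongs to this model class and that an aperiodic sinusoid is added to the set-point. The natural modification is to replace the integrator by a third-order linear internal model. Together with an observer of the augmented system, this gives a regulator with 16 states. If the NMPC law is Lipschitz, Theorem 1 shows that exact tracking fails for almost all values of the plant weights, including those arbitrarily close to the identified ones.

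The same holds for every regulator (4) with at most 370 states. Under the hypotheses of Theorem 2, 371 states suffice.

## 5. CONCLUSIONS

For SISO GRUs with at least three units, robust exact tracking of an aperiodic harmonic reference by a Lipschitz regulator requires one state per weight, and this order is generically attained near stable non-resonant equilibria. For almost all weights, closed-form controllers with bounded signals cannot achieve exact tracking at any order.

These results concern zero asymptotic error. They do not estimate the residual error of simpler regulators, which may be very small, nor the size of the neighborhoods in Theorem 2. The minimal order for multivariable and multi-layer networks is left open.

## Appendix A. PROOFS

We first collect three algebraic lemmas. We then use them to describe exact trajectories, and finally prove the statements in the order in which they appear.

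### A.1 Algebraic tools

**Lemma 2** (Ax, 1971; Kirby, 2010, Theorem 1.2). Every countable subset of $\mathbb C$ lies in a countable algebraically closed field $F\subset\mathbb C$ such that $t\in F\Leftrightarrow e^t\in F$, and
$$\operatorname{td}(t_1,\dots,t_l,e^{t_1},\dots,e^{t_l}/F)\ge l$$
whenever $t_1,\dots,t_l\in\mathbb C$ are $\mathbb Q$-linearly independent modulo $F$.

The field $F$ is the exponential-algebraic closure of the given set. It is countable because its elements are coordinates of nonsingular, hence isolated, solutions of countably many systems of equations. From now on $F$ is such a field. It contains the weights, the $\lambda_j$, the entries of the $r_j$, and the coefficients of the closed-form controller, if there is one.

For a finite set $G\subset\mathbb C^*$, let $\operatorname{rk}G$ be the largest number of its elements that are multiplicatively independent modulo $F^*$. The *defect* of $G$ is
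$$\operatorname{def}G=\operatorname{rk}G-\operatorname{td}(G/F).$$
Adding an element either changes neither term, or raises the rank by one and the transcendence degree by at most one. The defect therefore rises by zero or one.

**Lemma 3.** Let $\Gamma\subset\mathbb C^*$ be a group containing $F^*$ whose finite subsets have bounded defect, and let $\kappa_1,\dots,\kappa_l\in F^*$. Then $\sum_i\kappa_ig_i=1$ has only finitely many solutions $g\in\Gamma^l$ with $g_1,\dots,g_l$ linearly independent over $F$.

*Proof.* Choose a finite $G\subset\Gamma$ of maximal defect, and put $K=F(G)$. Let $\Gamma_0$ consist of the elements of $\Gamma$ that have a positive power in the group generated by $G$ and $F^*$. By maximality, elements of $\Gamma$ that are multiplicatively independent modulo $\Gamma_0$ are algebraically independent over the algebraic closure $\bar K$.

The group $\Gamma/\Gamma_0$ is torsion-free. Hence the entries of a solution are Laurent monomials in algebraically independent elements, with coefficients in $\Gamma_0\subset\bar K$. The terms that share a nonconstant monomial must sum to zero, which linear independence forbids. Thus all $g_i$ lie in $\Gamma_0$.

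An automorphism of $\bar K$ over $K$ then multiplies each $g_i$ by a root of unity, which lies in $F$. It preserves the equation, so by linear independence it fixes each $g_i$. Hence $g_i\in K$.

Take a derivation $\partial$ of $K$ whose field of constants is $F$. For example, set $\partial t_j=\mu_jt_j$ on a transcendence basis, with $\mu_j\in F$ linearly independent over $\mathbb Q$. Differentiating the equation gives
$$\sum_i(\kappa_ig_i)\frac{\partial^jg_i}{g_i}=\begin{cases}1,&j=0,\\0,&1\le j<l.\end{cases}$$
The matrix $(\partial^jg_i/g_i)$ is invertible by the Wronskian criterion. Each $\partial g_i/g_i$ lies in the rational span of $\{\partial g/g:g\in G\}$, and $\partial^jg_i/g_i$ is a fixed polynomial in $\partial g_i/g_i$ and its derivatives. By Cramer's rule, each $g_i$ is a quotient of two elements of a finite-dimensional $F$-space $\mathcal L\subset K$ that does not depend on the solution.

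On a normal projective model of $K/F$, the zeros and poles of $g_i$ lie on the finitely many prime divisors where some element of $G$ has a zero or a pole. The order along each of these takes finitely many values on $\mathcal L\setminus\{0\}$. So there are finitely many possibilities for the divisor of $g_i$, and hence for $g_i$ modulo $F^*$. The equation and linear independence determine the constant factors. ∎

**Lemma 4.** Let $M\subset\mathbb C$ be a field, let $n\ge3$, and let $s_j=\tanh(t_j/2)$ with $t\in\mathbb R^n$. Suppose that $\sum_j\kappa_js_j\in M$ with all $\kappa_j\in M^*$, and that $\operatorname{td}(s/M)\ge n-1$. Then $\operatorname{td}(s/M)=n-1$, and $e^{q't}\notin M$ for every nonzero $q\in\mathbb Z^n$.

*Proof.* The number $s_n$ is an affine function of $s_1,\dots,s_{n-1}$ that involves all of them, so these $n-1\ge2$ numbers are algebraically independent. The $2n$ elements $1\pm s_j$ are then pairwise non-proportional polynomials of degree one in $M[s_1,\dots,s_{n-1}]$. Since $e^{t_j}=(1+s_j)/(1-s_j)$, unique factorization gives the claim. ∎

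### A.2 Structure of exact trajectories

In this subsection $r$ is aperiodic. Let $a=(a^z,a^f,a^\rho)\in\mathbb R^{3n}$ collect the arguments of the two sigmoids in (1) and twice the argument of $\tanh$. Put $E=e^a$. Then $L(E)=L(z,f,\rho)$ for every field $L$. Other vectors of length $3n$ are split into blocks in the same way.

An exact trajectory may carry additional bounded components, such as controller variables. Its *hull* is the closure of the set of its forward shifts under pointwise convergence. The hull is compact, metrizable and shift-invariant, and it consists of exact trajectories.

**Lemma 5.** The hull of any exact trajectory contains a trajectory on which $\operatorname{def}\{E_i(k):1\le i\le3n,\ k\le T\}$ is unbounded as $T\to\infty$.

*Proof. Step 1.* On every exact trajectory, $\psi_1(0)$ is algebraic over the field generated by $F$ and all the $E_i(k)$.

Otherwise there is a derivation $D$ of the field $\mathbb C$ that vanishes on this subfield and has $D\psi_1(0)=1$. It annihilates $z$ and $\rho$, so $Dx^+=z\circ Dx$. The trajectory is bounded, so the entries of $z$ stay below a constant smaller than one. Therefore
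$$\sum_jr_j\,D\psi_j(0)\,\lambda_j^k=U_o\,Dx(k)\to0 .$$
Multiplying by $\lambda_1^{-k}$ and averaging over $k$ gives $r_1=0$, a contradiction.

*Step 2.* A *monomial of degree $j$* is a function on the hull of the form $\psi_1(0)^j$ times a finite product of integer powers of the $E_i(k)$. Given monomials $g_1,\dots,g_l$ and $\kappa\in(F^*)^l$, consider the set of trajectories on which
$$\sum_i\kappa_ig_i=1\quad\text{and}\quad g_1,\dots,g_l\text{ are linearly independent over }F.\tag{A.1}$$
Since $F$ is countable, these sets are Borel and there are countably many of them. The hull carries a shift-invariant probability measure. By Poincaré recurrence, some trajectory returns infinitely often to each of these sets that contains it. Fix such a trajectory.

*Step 3.* Among the values of the monomials of degree zero, choose a basis $\mathcal B$ of their $F$-span. By Step 1, the family $\psi_1(0)^jb$, with $j\ge0$ and $b\in\mathcal B$, is linearly dependent over $F$. A minimal dependent subfamily involves at least two values of $j$. Dividing its relation by one of the terms gives a relation (A.1) in which some $g_i$ has degree $j\ne0$.

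On the trajectory shifted by $k$ steps, this $g_i$ equals $\lambda_1^{jk}\psi_1(0)^j$ times a positive number. These values are pairwise distinct, because $\lambda_1$ is not a root of unity. The return times thus give infinitely many solutions of (A.1) in the group generated by $F^*$, $\psi_1(0)$ and the $E_i(k)$. If the defects in the statement were bounded, all finite subsets of this group would have bounded defect, contrary to Lemma 3. ∎

For the rest of this subsection, let $\Sigma$ satisfy the conditions in Theorem 3(b), and fix a trajectory given by Lemma 5. Write $U_o=(c_1,\dots,c_n)$, and let $W\in\mathbb R^{3n}$ stack $W_z$, $W_f$ and $2W_r$. Then $q'W\ne0$ for every nonzero $q\in\mathbb Z^{3n}$. At each time,
$$\ell(\rho):=\sum_jc_j\big(z_jx_j+(1-z_j)\rho_j\big)+b_o-y^+=0,\tag{A.2}$$
and every $\rho_j$ has a nonzero coefficient in $\ell$.

If a field $L$ contains $F$, $x$ and $y^+$, then
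$$\operatorname{td}(E/L)\ge3n-1\ \Longrightarrow\ e^{q'a}\notin L\ \text{ for all nonzero }q\in\mathbb Z^{3n}.\tag{A.3}$$
Indeed, by (A.2) the $3n-1$ numbers $z,f,\rho_1,\dots,\rho_{n-1}$ generate $L(E)$, so they are algebraically independent over $L$. If $e^{q'a}\in L$, Lemma 4 with $M=L(z,f)$ gives $q^\rho=0$. The independence of $z$ and $f$ then gives $q=0$.

By a *space* we mean a $\mathbb Q$-subspace $V\subset\mathbb C$ that contains $F$ and has $\dim V/F<\infty$. Let $K_V$ be the algebraic closure of the field generated by $V$ and $e^V$. By Lemma 2, the integer
$$\delta(V)=\operatorname{td}(K_V/F)-\dim V/F$$
is nonnegative. Let $V_0$ minimize $\delta$ among the spaces that contain all components of the trajectory at time zero. Call a space $V\supseteq V_0$ *tight* if $\delta(V)=\delta(V_0)$. For a tight $V$ and any space $\tilde V\supseteq V$,
$$\operatorname{td}(K_{\tilde V}/K_V)\ge\dim\tilde V/V,\tag{A.4}$$
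with equality exactly when $\tilde V$ is tight.

Let $V_{k+1}$ be spanned by $V_k$ and the entries of $a(k)$, and put
$$L_k=K_{V_k},\qquad R_k=\{q\in\mathbb Z^{3n}:q'a(k)\in V_k\}.$$
All outputs lie in $L_0$, and the entries of $x(k)$ lie in $L_k$. The field $L_{k+1}$ is the algebraic closure of $L_k(u(k),E(k))$, and $\dim V_{k+1}/V_k=3n-\operatorname{rank}R_k$.

**Lemma 6.**

1. If $V\supseteq V_k$ is tight and the entries of $a(k)$ are $\mathbb Q$-linearly independent modulo $V$, then $u(k)$, $z(k)$, $f(k)$ and any $n-1$ entries of $\rho(k)$ are algebraically independent over $K_V$.
2. Every $V_k$ is tight. If $R_k\ne0$, then $\operatorname{td}(E(k)/L_k)=3n-\operatorname{rank}R_k$.
3. We have $R_k=0$ for infinitely many $k$.
4. If $\theta$ is generic and $R_k=0$, then $R_{k+1}=0$.

*Proof.* (1) By (A.4), $\operatorname{td}(u,E/K_V)\ge3n$. By (A.2), the $3n$ listed numbers generate $K_V(u,E)$.

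(2) Let $V_k$ be tight. If $R_k=0$, part 1 gives equality in (A.4) for $V_k\subset V_{k+1}$. If $R_k$ contains some $q\ne0$, the relation $q'a\in L_k$ can be solved for $u$, because $q'W\ne0$. Hence $u\in L_k(f)$, and
$$\operatorname{td}(L_{k+1}/L_k)=\operatorname{td}(E/L_k)\le3n-\operatorname{rank}R_k .$$
By (A.4) this is an equality. In both cases $V_{k+1}$ is tight.

(3) Suppose that $R_k\ne0$ for all $k\ge k_1$. For $T\ge k_1$, the proof of part 2 shows that $L_{T+1}$ is algebraic over $L_{k_1}(E(k_1),\dots,E(T))$. Thus $\operatorname{td}(E(0),\dots,E(T)/F)\ge\dim V_{T+1}/V_{k_1}$. The multiplicative rank of these numbers is at most $\dim V_{T+1}/F$. Their defect is then at most $\dim V_{k_1}/F$, contrary to Lemma 5.

(4) Put $M_k=L_k(u(k),z(k),f(k))$, so that $V_{k+1}\subset M_k\subset L_{k+1}$. By part 1, any $n-1$ entries of $x(k+1)$ are algebraically independent over $M_k$. Consequently:

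> $(\ast)$ Every affine relation over $M_k$ satisfied by $x(k+1)$ is a multiple of $U_ox+b_o=y(k+1)$. In particular, no entry of $x(k+1)$ vanishes.

All signals below are taken at time $k+1$. Suppose that $R_{k+1}\ne0$. Rank one is excluded by part 2 and (A.3). For any two independent $q,\tilde q\in R_{k+1}$, set
$$v=(\tilde q'W)\,q-(q'W)\,\tilde q .$$
This vector is nonzero, has entries in $\mathbb Q(W)$, and satisfies $v'W=0$ and $v'a\in M_k$. Therefore
$$\big((v^z)'U_z+(v^f)'U_f\big)x+2(v^\rho)'U_r(f\circ x)\in M_k .\tag{A.5}$$
If $v^\rho=0$, then $(\ast)$ makes $(v^z)'U_z+(v^f)'U_f$ a multiple of $U_o$, which is impossible for generic weights. Hence $v^\rho\ne0$ for every such pair. In particular, the elements of $R_{k+1}$ supported on the $f$ block form a lattice of rank $j\le1$.

By genericity, no entry of $(v^\rho)'U_r$ vanishes. So (A.5) is an affine relation for $f$ over $L_{k+1}$ in which every $f_i$ has a nonzero coefficient. By part 2, entries of $a$ that are independent modulo $V_{k+1}$ have algebraically independent exponentials over $L_{k+1}$. Thus $\operatorname{td}(f/L_{k+1})=n-j\ge n-1$.

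Now apply Lemma 4 to $2f-1=\tanh(a^f/2)$. Its first conclusion gives $j=1$ and its second gives $j=0$, a contradiction. ∎

### A.3 Proofs of the statements

**Proof of Lemma 1.** The map
$$(x,u,\theta,r)\mapsto\big(x^+-\varphi(x,u),\ U_ox+b_o-r\big)$$
is smooth on bounded sequences on $\mathbb Z$. At the equilibrium, its derivative in $(x,u)$ is the convolution operator whose symbol is the matrix in (3). The inverse symbol is rational with no poles on the unit circle, so its coefficients are summable and the operator is invertible.

The implicit function theorem gives existence, local uniqueness and smoothness, and uniqueness gives commutation with shifts. After shrinking the neighborhoods, all $A(k)$ are uniform contractions in a norm in which $A_0$ is a contraction. ∎

**Proof of Proposition 1.** Full column rank on a given window is an open condition. It therefore suffices to prove it for one trajectory in the hull, and we take the one of Section A.2. By Lemma 6 there is $k_0$ such that $R_k=0$ for all $k\ge k_0$.

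The gradients of $y(k)$, $k\ge k_0$, with respect to $(\theta,x(k_0))$ have entries in $L_k$. Their common kernel is already the kernel of those with $k\le T$, for some $T\ge k_0$. It thus has a basis with entries in $L_T$. Let $(\dot\theta,\dot x(k_0))$ be a kernel vector with entries in $L_T$, and denote all induced variations by a dot. We show that this vector is zero.

Fix $k>T$. The entries of $\dot\theta$ and $\dot x=\dot x(k)$ lie in $L_k$. The arguments of the three activations vary by
$$
\begin{aligned}
\alpha&=\dot W_zu+\dot U_zx+U_z\dot x+\dot b_z,\\
\beta&=\dot W_fu+\dot U_fx+U_f\dot x+\dot b_f,\\
\gamma&=\dot W_ru+\dot U_r(f\circ x)+U_r\big(f\circ\dot x+x\circ f\circ(1-f)\circ\beta\big)+\dot b_r .
\end{aligned}
$$
The condition $\dot y^+=0$ reads
$$
\begin{aligned}
0={}&\dot b_o+\sum_j\dot c_j\big(z_jx_j+(1-z_j)\rho_j\big)\\
&+\sum_jc_j\Big[z_j\dot x_j+z_j(1-z_j)\alpha_j(x_j-\rho_j)+(1-z_j)(1-\rho_j^2)\gamma_j\Big].
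\end{aligned}\tag{A.6}
$$

Regard the right-hand side as a polynomial in $\rho$ over $M_k=L_k(u,z,f)$. By Lemma 6(1), it is divisible by $\ell$. Its quadratic part is diagonal. A nonzero diagonal quadratic form that factors into linear forms has rank at most two, so it involves at most two variables. Since $\ell$ involves $n\ge3$ variables, the quadratic part vanishes. Thus $\gamma=0$, and the polynomial equals $\kappa\ell$ for some $\kappa\in M_k$.

Comparing the coefficients of $\rho_j$ gives
$$\kappa=\dot c_j/c_j-z_j\alpha_j\qquad\text{for every }j .$$
The $z_j$ are algebraically independent over $L_k(u)$, which contains the $\alpha_j$. Hence $\alpha=0$ and $\dot c=\kappa c$, where $\kappa\in L_T$ does not depend on $k$. Now (A.6) reduces to
$$\dot b_o+\kappa(y^+-b_o)+\sum_jc_jz_j\dot x_j=0 .$$
It follows that $\dot x(k)=0$ and $\dot b_o+\kappa(y(k+1)-b_o)=0$. The output is not eventually constant, so $\kappa=0$, $\dot c=0$ and $\dot b_o=0$.

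Next, $\gamma=0$ is a polynomial identity in $(u,f)$, and no $x_i$ vanishes, by $(\ast)$. The coefficients of the $f_i^2$ give $\beta=0$. The remaining coefficients give $\dot U_r=0$, $\dot W_r=0$ and $\dot b_r=0$.

Since $u$ is transcendental over $L_k$, the identities $\alpha=\beta=0$ give $\dot W_z=\dot W_f=0$ and
$$\dot U_zx(k)+\dot b_z=0,\qquad\dot U_fx(k)+\dot b_f=0\qquad\text{for all }k>T.$$
By $(\ast)$, each row is a multiple of the affine function $U_ox+b_o-y(k)$. This holds for at least two different values of $y(k)$, so each row is zero. Hence $\dot\theta=0$.

We know that $\dot x(k)=0$ for $k>T$. To obtain $\dot x(k_0)=0$, it remains to show that $\partial_x\varphi$ is invertible at every time $k\ge k_0$. We have
$$\partial_x\varphi=\operatorname{diag}(z)+\operatorname{diag}\big(z\circ(1-z)\circ(x-\rho)\big)U_z+\operatorname{diag}\big((1-z)\circ(1-\rho\circ\rho)\big)U_rN,$$
where $N=\operatorname{diag}(f)+\operatorname{diag}(x\circ f\circ(1-f))U_f$. As a polynomial in $f$ over $L_k$, $\det N$ equals one when all $f_i=1$. The entries of $f$ are algebraically independent, so $\det N\ne0$. Also $\det U_r\ne0$, by genericity.

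The highest-degree part of $\det\partial_x\varphi$ in $\rho$ is therefore a nonzero multiple of $\prod_j\rho_j^2$. The linear part of $\ell$ does not divide this monomial, so $\ell$ does not divide the determinant. By Lemma 6(1), the determinant is nonzero along the trajectory. ∎

**Proof of Theorem 1.** Non-generic weights form a null set. Let $\theta$ be generic and admit a bounded closed-loop trajectory with $y-r\to0$. Choose $k_i\to\infty$ with $\lambda_j^{k_i}\to1$ for all $j$. A subsequence of the shifts by $k_i$ converges to a closed-loop trajectory with $\psi_j(0)=1$ and $y=r$. Proposition 1 applies to it, with some $k$ and $T$.

Let $\mathbf u(\zeta)$ be the inputs produced at times $k,\dots,k+T-1$ by the regulator when it starts from $\zeta$ at time $k$ and is fed with $y=r$. This map is locally Lipschitz and does not depend on $\theta$. Let $Y(\theta,x,\mathbf u)$ be the $T+1$ outputs of the plant started from $x$. Define $Z_{k,T}$ as the set of $(\theta,x,\zeta)$ such that
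$$Y(\theta,x,\mathbf u(\zeta))=(r(k),\dots,r(k+T))$$
and $\partial_{(\theta,x)}Y$ has full column rank there. We have shown that our $\theta$ lies in the projection of some $Z_{k,T}$.

Take two points $(\theta,x,\zeta)$ and $(\tilde\theta,\tilde x,\tilde\zeta)$ of $Z_{k,T}$ near a given point of this set. The rank condition gives constants $C_1,C_2$ such that
$$
\begin{aligned}
\|(\theta,x)-(\tilde\theta,\tilde x)\|&\le C_1\|Y(\theta,x,\mathbf u(\zeta))-Y(\tilde\theta,\tilde x,\mathbf u(\zeta))\|\\
&=C_1\|Y(\tilde\theta,\tilde x,\mathbf u(\tilde\zeta))-Y(\tilde\theta,\tilde x,\mathbf u(\zeta))\|\le C_2\|\zeta-\tilde\zeta\|.
\end{aligned}
$$
So the projections of the sets $Z_{k,T}$ are covered by countably many Lipschitz images of subsets of $\mathbb R^d$. For $d<n_\theta$, their union is a null set. ∎

**Proof of Theorem 2.** Let $\mathbb T$ be the closure of $\{\psi(k):k\ge0\}$. For $\psi$ near $\mathbb T$, apply Lemma 1 to the sequence $\operatorname{Re}\sum_jr_j\psi_j\lambda_j^k$. This shows that $\pi$ and $h$ are smooth near $\{\theta^0\}\times\mathbb T$ and $\mathbb T$, respectively. Extending them by a cutoff, (6) is a regulator of the form (4). For every $\theta$ near $\theta^0$, the closed loop has the error-free solution $(x,\zeta)=(x^*,\theta)$.

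*Excitation.* Fix $\theta=\theta^0$ and any initial phase in $\mathbb T$, and put $X=\partial_\theta x^*$. Suppose that $h(\psi(k))'\dot\theta=0$ for all $k\ge0$. Differentiating the steady-state equations and subtracting (5) shows that $\dot x=(X-\Pi)\dot\theta$ solves the sensitivity equation of (1) with fixed inputs. Its output variation is $-h'\dot\theta=0$. Proposition 1 gives $\dot\theta=0$.

By compactness of $\mathbb T$ and of the unit sphere, there are $T$ and $\mu>0$ such that
$$\sum_{i=k}^{k+T-1}h(\psi(i))\,h(\psi(i))'\succeq\mu I\qquad\text{for all }k .$$

*Stability.* Linearize the nominal loop around the error-free solution, and put $w=\delta x-\Pi\,\delta\zeta$. Then
$$
\begin{aligned}
\delta\zeta^+&=(I-\varepsilon hh')\,\delta\zeta-\varepsilon hU_ow,\\
w^+&=Aw+\varepsilon\,\Pi^+h\,(h'\delta\zeta+U_ow).
\end{aligned}
$$
A product of $T$ consecutive matrices $I-\varepsilon hh'$ equals $I-\varepsilon\sum hh'+O(\varepsilon^2)$, so its norm is at most $1-\varepsilon\mu/2$ for small $\varepsilon$. The corresponding transition matrix over $k$ steps is therefore bounded by $C(1-c\varepsilon)^k$, with $C,c>0$ independent of $\varepsilon$.

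In the supremum norm with weight $(1-c\varepsilon/2)^{-k}$, the gain from $w$ to $\delta\zeta$ is $O(1)$. Since $A(k)$ is uniformly exponentially stable, the gain of the forcing term in the second equation is $O(\varepsilon)$. For small $\varepsilon$, the small-gain theorem gives uniform exponential stability.

Fix such an $\varepsilon$. Uniform exponential stability persists under the uniformly small change of the linearization caused by moving $\theta$ near $\theta^0$, and the nonlinear terms are uniformly quadratic. The error-free solution is therefore exponentially stable, with a radius of attraction that is uniform for $\theta$ near $\theta^0$. Its initial point depends continuously on $\theta$, which proves the claim. ∎

**Proof of Theorem 3.** Suppose that (7) fails. Then for each $j$ there is a window of length $j$ on which the error is smaller than $1/j$. At each time, record $(x,u,\psi,\zeta)$, the index of the selected program and the variables it computes, padded with zeros to a common length.

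The records are bounded, and all operations have closed graphs. A limit of the shifts to these windows is therefore an exact trajectory that obeys the controller equations. The same is true of every trajectory in its hull. Take the one given by Lemma 5.

We use the fact that the value of a semialgebraic function is algebraic over the field generated by its arguments and its coefficients.

*(a)* List all numbers $t$ that are exponentiated in the loop up to time $T$. These are the entries of the $a(k)$, the arguments of $\exp$, and $\sqrt{-1}$ times the arguments of $\sin$ and $\cos$. Let $d_0$ be the number of components of $(x,\zeta,\psi)$. By induction along the computation, every $t$ is algebraic over the field generated by $F$, $(x(0),\zeta(0),\psi(0))$ and the numbers $e^t$. Lemma 2 gives
$$\operatorname{rk}\{e^t\}\le\operatorname{td}(\{t,e^t\}/F)\le d_0+\operatorname{td}(\{e^t\}/F).$$
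The set $\{e^t\}$ thus has defect at most $d_0$, and so does its subset $\{E_i(k):k\le T\}$. This holds for every $T$, contrary to Lemma 5.

*(b)* By Lemma 6, choose $k$ with $R_k=0$. Starting from $V_k$, go through all operations of the loop from time $0$ to time $k$ inclusive. At each transcendental operation, enlarge the current space $V$ to $V+\mathbb Qt$, where:

- for an exponential, $t$ is chosen as in (a), so $t\in K_V$;
- for $\log v$, we take $t=\log v$, so $e^t\in K_V$;
- for $\arctan v$, we take $t=2\sqrt{-1}\arctan v$, so $e^t=(1+\sqrt{-1}\,v)/(1-\sqrt{-1}\,v)\in K_V$.

All variables computed so far then lie in the current field. Each proper enlargement raises the dimension by one and the transcendence degree by at most one. By (A.4), all these spaces are tight.

The entries of $a=a(k)$ are independent modulo the first space, and they belong to the last one. Consider the first step $V\subset V+\mathbb Qt$ at which $q'a\in V+\mathbb Qt$ for some nonzero $q\in\mathbb Z^{3n}$. Lemma 6(1) applies to $V$.

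If $t\in K_V$, then $q'a\in K_V$. Since $q'W\ne0$, this gives $u(k)\in K_V(f(k))$, contrary to Lemma 6(1). If instead $e^t\in K_V$, then $e^{q'a}\in K_V$. Since $\operatorname{td}(E(k)/K_V)=3n-1$, this contradicts (A.3). ∎

**Proof of Corollary 1.** Necessity is Theorem 3. If $r$ has period $T$, then so does the input $u^*$ of Lemma 1, because the construction commutes with shifts. A cyclic shift register initialized with one period of $u^*$ is a linear, hence log-free, controller that generates it. By Lemma 1, the error tends to zero from every plant state near $x^*(0)$. ∎
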